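# Minimax estimation of planar sets with polynomial volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact set $S\subset\mathbb R^2$ has polynomial volume on $[0,R)$ if the area of its $r$-neighbourhood equals $\theta_0+\theta_1r+\theta_2r^2$ for $0\le r<R$. We determine how much statistical information this assumption carries on its own. For any fixed $0<R<\infty$, consider all the subsets of the unit square with this property and with area at least a fixed $m\in(0,1/2]$. This class has metric entropy of order $\varepsilon^{-3/4}$ for the distance in measure. From $n$ independent uniform points in $S$, the minimax rate is $n^{-4/7}$ for estimating $S$ in that distance, and $n^{-10/13}$ for estimating its area.

The upper bounds need no smoothness or standardness condition. They follow from an inequality showing that the $r$-convex hull of $S$ adds an area $O(r^2)$. The lower bounds hold already for Lipschitz domains with a known value of $\theta_2$ slightly below $\pi$.

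**Keywords:** Set estimation; polynomial volume; minimax rates; metric entropy; $r$-convex hull

## 1 Introduction

*The background. Polynomial volume as a statistical model*

Recovering a set from a random sample requires some restriction on its shape. The usual restrictions (convexity, a rolling ball, a Hölder boundary) are imposed at every boundary point. Cuevas and Pateiro-López (2018), following Berrendero et al. (2014), restrict instead a single function of one variable: they assume that the volume of the $r$-neighbourhood of the set is a polynomial in $r$ on an interval $[0,R)$. Sets of positive reach have this property (Federer, 1959), and so do many sets with inward corners. In the plane, the case $R=\infty$ is equivalent to convexity (Heveling et al., 2004). For finite $R$ it is not obvious what regularity, if any, the assumption imposes.

*Notation and definitions*

We write $\mu$ for Lebesgue measure on $\mathbb R^2$, $d_H$ for the Hausdorff distance and $d_\mu(A,A')=\mu(A\Delta A')$. For a non-empty compact set $A$, let $B(A,r)=\{x:d(x,A)\le r\}$ and $V_A(r)=\mu(B(A,r))$. The $r$-convex hull $C_r(A)$ is the complement of the union of all open discs of radius $r$ that miss $A$. A compact set $S$ has *polynomial volume on* $[0,R)$ if

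$$V_S(r)=\theta_0+\theta_1r+\theta_2r^2,\qquad 0\le r<R.\tag{1}$$

Throughout, $R\in(0,\infty)$ and $m\in(0,1/2]$ are fixed, and $\mathcal P$ is the class of all compact $S\subset[0,1]^2$ that satisfy (1) and $\mu(S)\ge m$. The letters $c,C$ denote positive constants depending at most on $R$ and $m$. The symbol $\asymp$ means equality up to such constants.

*The question and its answer*

We observe a sample $\mathcal X_n=\{X_1,\dots,X_n\}$ of independent points, uniform on $S$. For a class $\mathcal C$ of sets, put

$$\mathcal R_n^{\rm set}(\mathcal C)=\inf_{\hat S}\sup_{S\in\mathcal C}\mathbb E\,d_\mu(\hat S,S),\qquad \mathcal R_n^{\rm area}(\mathcal C)=\inf_{\hat\mu}\sup_{S\in\mathcal C}\mathbb E\,|\hat\mu-\mu(S)|,$$

where the infima run over all estimators. Let $\mathcal H(\varepsilon,\mathcal C)$ be the logarithm of the least number of $d_\mu$-balls of radius $\varepsilon$ that cover $\mathcal C$.

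How many derivatives of the boundary is assumption (1) worth? We prove that, for small $\varepsilon$ and large $n$,

$$\mathcal H(\varepsilon,\mathcal P)\asymp\varepsilon^{-3/4},\qquad \mathcal R_n^{\rm set}(\mathcal P)\asymp n^{-4/7},\qquad \mathcal R_n^{\rm area}(\mathcal P)\asymp n^{-10/13}.\tag{2}$$

For boundaries of Hölder smoothness $s$, the three orders are $\varepsilon^{-1/s}$, $n^{-s/(s+1)}$ and $n^{-(2s+1)/(2s+2)}$, and convex sets behave like $s=2$; see Dudley (1974), Korostelëv and Tsybakov (1993), Mammen and Tsybakov (1995) and Gayraud (1997). So polynomial volume is worth $4/3$ derivatives for recovering the set, but only $7/6$ for recovering its area. In particular, the relation $\mathcal R_n^{\rm area}\asymp(\mathcal R_n^{\rm set}/n)^{1/2}$, shared by those classical models, fails for $\mathcal P$.

*A short account of earlier work*

Cuevas and Pateiro-López (2018) estimate the coefficients in (1) by fitting a polynomial to $V_{\mathcal X_n}$, and prove consistency. Cholaquidis et al. (2024) bound the error of this method, for sampling distributions that are standard but not necessarily uniform. Their bound for a planar region is $O((\log n/n)^{1/2})$ almost surely.

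Faster rates are known under geometric hypotheses. If a ball rolls freely on both sides of the boundary, the $r$-convex hull attains $n^{-2/3}$ (Pateiro-López and Rodríguez-Casal, 2013), and a bias-corrected version of its area attains $n^{-5/6}$ (Arias-Castro et al., 2019). See also Baldin and Reiss (2016) for convex sets and Baldin (2017) for classes closed under intersection. The sets in $\mathcal P$ need not satisfy a rolling condition on either side.

The closest geometric work is Cholaquidis (2026). For planar domains with piecewise $C^{1,1}$ boundary and no cusps, he expresses $V_S''$ near zero in terms of angles at the reentrant corners. He also shows that the changes at different corners can cancel, and that the angle at a corner can be prescribed. Those results hold on an interval that depends on the domain. Our upper bounds concern arbitrary compact sets, and our lower bounds use the same cancellation with an unbounded number of corners and a fixed $R$. We know of no earlier determination of any of the three orders in (2).

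Section 2 contains the geometric inequality, Section 3 the upper bounds and Section 4 the lower bounds.

## 2 Polynomial volume in the plane: a geometric consequence

The function

$$\psi(\gamma)=2(\tan\gamma-\gamma),\qquad 0\le\gamma<\pi/2,$$

will be used throughout. It satisfies $\psi'=2\tan^2\gamma$ and

$$\tfrac23\gamma^3\le\psi(\gamma)\le\tfrac23\tan^3\gamma\le2\sin^3\gamma,\qquad0\le\gamma\le\pi/4.\tag{3}$$

### 2.1 An auxiliary result on finite sets

Formula (6) below goes back to Sz.-Nagy (1959); see also Fradelizi and Marsiglietti (2014). The splitting of a union of discs into sectors and triangles is familiar from the theory of alpha-shapes (Edelsbrunner, 1995). Together they bound the hull in terms of the volume function.

**Lemma 1.** *Let $F\subset\mathbb R^2$ be finite and non-empty, and let $N_F(r)$ be the number of components of $B(F,r)$. Then $V_F'$ is locally absolutely continuous on $(0,\infty)$ and, for all but finitely many $r>0$,*

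$$V_F''(r)\le2\pi N_F(r),\tag{4}$$

$$\mu(C_r(F))\le V_F(r)-rV_F'(r)-r^2V_F''(r)+3\pi N_F(r)r^2.\tag{5}$$

*Proof.* The derivative $V_F'(r)$ is the sum, over $p\in F$, of the length of the part of the circle of radius $r$ about $p$ that lies in the Voronoi cell of $p$. A circle meets the boundary of a cell in finitely many points, so $V_F'$ is continuous.

Exclude the finitely many $r$ for which two of these circles are tangent or three have a common point. For the other $r$, the boundary of $B(F,r)$ consists of disjoint Jordan curves made of circular arcs, and its combinatorial structure is locally constant in $r$. Each vertex $x$ has exactly two nearest points $p,q\in F$. Let $2\gamma_x\in(0,\pi)$ be the angle $pxq$. Since $r\sin\gamma_x=\|p-q\|/2$, we have $r\gamma_x'=-\tan\gamma_x$.

Let $\chi\le N_F(r)$ be the Euler characteristic of $B(F,r)$. The total turning of the boundary is $2\pi\chi$, so

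$$V_F'(r)=r\Big(2\pi\chi+2\sum_x\gamma_x\Big),\qquad V_F''(r)=2\pi\chi-\sum_x\psi(\gamma_x).\tag{6}$$

This gives (4). It also gives absolute continuity, since $V_F'$ is continuous, smooth off a finite set, and has derivative bounded above.

For any $x\in\partial B(F,r)$, let $\Gamma_x$ be the convex hull of its nearest points in $F$, and put

$$I_x=\{tx+(1-t)z:\ z\in\Gamma_x,\ 0<t\le1\}.$$

This is a radial segment, or an isosceles triangle if $x$ is a vertex. It lies in $B(F,r)$. It also lies in the open disc of radius $r$ about $x$, and so misses $C_r(F)$.

If $x'\ne x$ is another boundary point, the affine function $y\mapsto\|y-x'\|^2-\|y-x\|^2$ is positive at $x$ and non-negative on $\Gamma_x$. Thus it is positive on $I_x$ and, by symmetry, negative on $I_{x'}$. Hence the sets $I_x$ are pairwise disjoint.

The segments fill sectors of total area $rV_F'/2$, and each triangle has area $r^2\sin\gamma_x\cos\gamma_x$. Since $C_r(F)\subset B(F,r)$, the first identity in (6) yields

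$$\mu(C_r(F))\le V_F-\frac r2V_F'-r^2\sum_x\sin\gamma_x\cos\gamma_x=V_F-rV_F'+\pi\chi r^2+r^2\sum_x(\gamma_x-\sin\gamma_x\cos\gamma_x).$$

Comparing derivatives shows that $\gamma-\sin\gamma\cos\gamma\le\psi(\gamma)$. The last sum is therefore at most $2\pi\chi-V_F''$, and (5) follows. □

### 2.2 The area added by the $r$-convex hull

**Theorem 1.** *Let $S\subset\mathbb R^2$ be any non-empty compact set satisfying (1). Then $S$ has a finite number $N(S)$ of connected components, at mutual distances at least $2R$. The number $\kappa(S)=\pi N(S)-\theta_2$ is non-negative, and*

$$\mu(C_r(S)\setminus S)\le3\kappa(S)r^2,\qquad0<r<R.\tag{7}$$

*Proof.* Let $A$ be a non-empty compact set, and take finite sets $F_k\subset A$ with $\varepsilon_k=d_H(F_k,A)\to0$. We have $V_A(t-\varepsilon_k)\le V_{F_k}(t)\le V_A(t)$ for $t>\varepsilon_k$, and $V_A$ is continuous (Stachó, 1976). So $V_{F_k}\to V_A$ locally uniformly on $(0,\infty)$. Each component of $B(F_k,t)$ contains a disc of radius $t$, whence $\pi N_{F_k}(t)\le V_A(t)/t^2$. By (4), for each $\rho>0$,

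$$V_A(\rho+t)+V_A(\rho-t)-2V_A(\rho)\le O(t^2)\quad\text{as }t\downarrow0.\tag{8}$$

Suppose that $S$ is the disjoint union of two non-empty compact sets $A,A'$ at distance $2\rho<2R$. Then $V_S=V_A+V_{A'}-I$, where $I(t)=\mu(B(A,t)\cap B(A',t))$. The function $I$ vanishes on $(0,\rho)$, and at $\rho$ by continuity. Two discs of radius $\rho+t$ with centres $2\rho$ apart contain a common rhombus with half-diagonals $t$ and $\sqrt{2\rho t}$. So $I(\rho+t)\ge2t\sqrt{2\rho t}$. Taking second differences and using (1) and (8), we get

$$2\theta_2t^2\le O(t^2)-2t\sqrt{2\rho t},$$

which is false for small $t$. No such splitting exists.

Call two points of $S$ equivalent if a finite chain in $S$ with steps shorter than $2R$ joins them. Different classes are at distance at least $2R$, so the classes are compact and finite in number. A disconnected class would produce a splitting of the kind just excluded. This proves the first assertion.

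Now take $A=S$. For $t>\varepsilon_k$, the set $B(F_k,t)$ contains $S$ and each of its discs meets $S$, so $N_{F_k}(t)\le N(S)$. Let $\varphi$ be a smooth probability density with compact support in $(r,R)$. Integrate (5) against $\varphi$, move the derivatives onto $\varphi$, and let $k\to\infty$. Since $V_S-tV_S'-t^2V_S''=\mu(S)-3\theta_2t^2$,

$$\limsup_k\int\mu(C_t(F_k))\,\varphi(t)\,dt\le\mu(S)+3\kappa(S)\int t^2\varphi(t)\,dt.\tag{9}$$

Fix $t>r$ and let $\varepsilon_k<t-r$. A point $y\notin C_t(F_k)$ lies in an open disc of radius $t$ that misses $F_k$. The concentric open disc of radius $t-\varepsilon_k$ misses $S$, and hence misses $C_r(S)$. Thus $y$ is within $\varepsilon_k$ of the complement of $C_r(S)$. It follows that every interior point of $C_r(S)$ belongs to $C_t(F_k)$ for all large $k$.

Each boundary point of $C_r(S)$ lies on the boundary of an open disc that misses $C_r(S)$. By the Lebesgue density theorem, $\mu(\partial C_r(S))=0$. Fatou's lemma now shows that the left side of (9) is at least $\mu(C_r(S))$. Letting $\varphi$ concentrate at $r$ gives (7), and with it $\kappa(S)\ge0$. □

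We call $\kappa(S)$ the *defect* of $S$, and write $\mathcal P_\kappa=\{S\in\mathcal P:\kappa(S)\le\kappa\}$. Convex sets have defect zero. For $S\in\mathcal P$, the polynomial (1) is bounded by $(1+2R)^2$ on $[0,R)$, so its coefficients are uniformly bounded. So is $N(S)$, by Theorem 1. Therefore

$$\kappa(S)\le C,\qquad \mu(B(S,t)\setminus S)\le Ct,\qquad\text{for } S\in\mathcal P,\ 0\le t<R.\tag{10}$$

## 3 Estimation of $S$ and $\mu(S)$: upper bounds

### 3.1 The part of $S$ missed by the sample hull

The next bound has the order found by Pateiro-López and Rodríguez-Casal (2013) under a two-sided rolling condition. We obtain it from (10) alone, by reducing the hull locally to a convex set.

Let $S\in\mathcal P$ and $0<r\le\min(R,1)/9$. Tile the plane by squares $Q$ of side $r/2$, with centres $z_Q$. Let $O_Q$ and $O_Q^+$ be the open discs about $z_Q$ of radii $r/2$ and $3r/2$. Every open disc of radius $r$ centred in $Q$ contains $O_Q$ and lies in $O_Q^+$. Let $W_Q(A)$ be the union of those discs that miss $A$, so that

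$$C_r(A)^c=\bigcup_QW_Q(A).$$

The inversion

$$\iota_Q(y)=\frac r2\,\frac{y-z_Q}{\|y-z_Q\|^2},\qquad\iota_Q(\infty)=0,$$

maps the complement of each such disc onto a closed disc. It maps $O_Q^+\setminus O_Q$ onto the annulus $1/3<\|y\|\le1$, on which the Jacobian of $\iota_Q^{-1}$ is at most $Cr^2$.

Call $Q$ *exterior* if $O_Q^+\cap S=\emptyset$, *interior* if $\mu(O_Q\cap S)\ge\mu(O_Q)/2$, and a *boundary square* otherwise. For a boundary square, at least half of $O_Q$ lies in $B(S,2r)\setminus S$. The discs $O_Q$ have bounded overlap, so (10) gives

$$\#\{\text{boundary squares}\}\le C/r.\tag{11}$$

**Lemma 2.** *There is $r_0\in(0,\min(R,1)/9]$, depending only on $R$ and $m$, such that for $S\in\mathcal P$ and $n^{-1/2}\le r\le r_0$,*

$$\mathbb E\,\mu(S\setminus C_r(\mathcal X_n))\le C\big(r^{-1/3}n^{-2/3}+e^{-cnr^2}\big),$$

$$\mathbb P\big(\mu(S\setminus C_r(\mathcal X_n))>\mu(S)/2\big)\le Cr^{-2}e^{-cnr^2}.$$

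*Proof.* We bound $\sum_Q\mu(S\cap W_Q(\mathcal X_n))$. Each term is at most $Cr^2$, and exterior squares contribute nothing. There are at most $Cr^{-2}$ interior squares. For each of them, $W_Q(\mathcal X_n)$ is empty unless $O_Q$ contains no sample point, an event of probability at most $e^{-cnr^2}$. By (11), the boundary squares contribute at most $Cr$ in total, which is less than $m/2$ if $r_0$ is small. This proves the second inequality and accounts for the exponential term in the first.

Fix a boundary square $Q$ and add an independent point $X_{n+1}$. Call $X_i$ *exposed* if $X_i\in W_Q(\mathcal X_{n+1}\setminus\{X_i\})$, and let $\nu$ be the number of exposed points. By exchangeability, as in Efron (1965),

$$\mathbb E\,\mu(S\cap W_Q(\mathcal X_n))=\mu(S)\,\frac{\mathbb E\nu}{n+1}.$$

If $\nu\ge2$, all exposed points lie in $O_Q^+\setminus O_Q$. Their images under $\iota_Q$ are in convex position, because each lies outside a closed disc containing the others.

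On the annulus, $\iota_Q(X_i)$ has density at most $Cr^2$. By Valtr (1995), $k$ independent uniform points in a square are in convex position with probability $\big(\binom{2k-2}{k-1}/k!\big)^2\le16^k/k!^2$. Hence, for $k\ge3$,

$$\mathbb P(\nu\ge k)\le\binom{n+1}k\frac{(Cr^2)^k}{k!^2}\le\Big(\frac{Cnr^2}{k^3}\Big)^k.$$

Since $nr^2\ge1$, this gives $\mathbb E\nu\le C(nr^2)^{1/3}$. Summing over the squares counted in (11) completes the proof. □

### 3.2 The estimators: convergence rates and entropy

We estimate $S$ by $C_r(\mathcal X_n)$. For the area we use the sample-splitting estimator of Arias-Castro et al. (2019), now with a radius that tends to zero. Let $\tilde S$ be the $r$-convex hull of the first $\lfloor n/2\rfloor$ observations, and let $\hat q$ be the proportion of the remaining ones that fall in $\tilde S$. Set

$$\hat\mu_r=\frac{\mu(\tilde S)}{\max(\hat q,1/2)}.$$

**Theorem 2.** *(a) For every $S\in\mathcal P$ and $n^{-2/5}\le r\le r_0$,*

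$$\mathbb E\,d_\mu(C_r(\mathcal X_n),S)\le3\kappa(S)r^2+Cr^{-1/3}n^{-2/3},\tag{12}$$

$$\mathbb E\,|\hat\mu_r-\mu(S)|\le6\kappa(S)r^2+Cr^{-1/6}n^{-5/6}.\tag{13}$$

*(b) For each $\kappa>0$ and all sufficiently small $\varepsilon$, we have $\mathcal H(\varepsilon,\mathcal P_\kappa)\le C\kappa^{1/4}\varepsilon^{-3/4}$.*

*Proof.* (a) In this range of $r$, Lemma 2 applies to samples of sizes $n$ and $\lfloor n/2\rfloor$, and its exponential terms are at most $C/n$. Since $C_r(\mathcal X_n)\subset C_r(S)$, inequality (12) follows from that lemma and (7).

For (13), put $q=\mu(\tilde S\cap S)/\mu(S)$. Then $\mu(\tilde S)=q\mu(S)+\mu(\tilde S\setminus S)$, and so

$$|\hat\mu_r-\mu(S)|\le2\mu(\tilde S\setminus S)+2|\hat q-q|+2\,\mathbb I\{q<1/2\}.$$

The first term is at most $6\kappa(S)r^2$. Given $\tilde S$, the variable $\hat q$ is a binomial proportion with mean $q$, so $\mathbb E|\hat q-q|\le(2\mathbb E(1-q)/n)^{1/2}$. Lemma 2 bounds both $\mathbb E(1-q)$ and $\mathbb P(q<1/2)$, and (13) follows.

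(b) Put $r=(\varepsilon/\kappa)^{1/2}$. By (7), $d_\mu(C_r(S),S)\le3\varepsilon$, so it suffices to describe $C_r(S)$ with error $C\varepsilon$.

We first record the type of every square. An interior square cannot share a side with an exterior one, because $O_{Q'}\subset O_Q^+$ for such neighbours. Each row of squares begins with exterior ones. Hence all the types are determined by the list of boundary squares and the types of their right neighbours. By (11), there are at most $\exp(Cr^{-1}\log(1/r))$ possibilities.

For interior and exterior squares, the type determines $W_Q(S)$. For a boundary square, either $W_Q(S)$ is empty or $\iota_Q$ maps its complement onto a compact convex set lying between the discs of radii $1/3$ and $1$ about the origin. The family of such convex sets contains a $\delta$-net for $d_\mu$ with at most $\exp(C\delta^{-1/2})$ elements (Dudley, 1974; Bronshtein, 1976). Replacing the convex set by an element of the net changes $W_Q(S)$ by an area at most $Cr^2\delta$.

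With $\delta=\varepsilon/r$, the total error is at most $C\varepsilon$. For small $\varepsilon$, the logarithm of the number of descriptions is at most

$$Cr^{-1}\big(\log(1/r)+\delta^{-1/2}\big)\le C\kappa^{1/4}\varepsilon^{-3/4}.$$

Rescaling $\varepsilon$ by a constant gives the result. □

## 4 Optimality of the rates

Let $\mathcal F_\kappa$ be the class of sets

$$\{(x,y):0\le x\le1,\ 0\le y\le f(x)\},\qquad f:[0,1]\to[1/2,1]\ \text{1-Lipschitz},$$

that satisfy (1) with $\theta_2=\pi-\kappa$. Thus $\mathcal F_\kappa\subset\mathcal P_\kappa$. Define $\kappa_0>0$ by $2\kappa_0=\psi(\min(1,1/R)/20)$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For each $\kappa\in(0,\kappa_0]$, all sufficiently small $\varepsilon$ and all sufficiently large $n$,*

*(a) $\mathcal H(\varepsilon,\mathcal F_\kappa)\ge c\,\kappa^{1/4}\varepsilon^{-3/4}$ and $\mathcal R_n^{\rm set}(\mathcal F_\kappa)\ge c\,\kappa^{1/7}n^{-4/7}$;*

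*(b) $\mathcal R_n^{\rm area}(\mathcal F_\kappa)\ge c\,\kappa^{1/13}n^{-10/13}$.*

Taking $r=\kappa^{-3/7}n^{-2/7}$ in (12) and $r=\kappa^{-6/13}n^{-5/13}$ in (13) gives matching upper bounds. In view of (10), we obtain our main result.

**Corollary 1.** *The relations (2) hold. More precisely, let $0<\kappa\le\kappa_0$ and $\mathcal F_\kappa\subset\mathcal C\subset\mathcal P_\kappa$. Once $\varepsilon$ is small enough and $n$ is large enough, depending on $\kappa$, $R$ and $m$,*

$$\mathcal H(\varepsilon,\mathcal C)\asymp\kappa^{1/4}\varepsilon^{-3/4},\qquad\mathcal R_n^{\rm set}(\mathcal C)\asymp\kappa^{1/7}n^{-4/7},\qquad\mathcal R_n^{\rm area}(\mathcal C)\asymp\kappa^{1/13}n^{-10/13}.$$

The rest of this section proves Theorem 3.

### 4.1 Building sets with polynomial volume

Let $H=\{(x,y):y\le0\}$. A *notch* of half-width $w$ is a set

$$T=\{(x,y):|x|<w,\ g(x)<y\le0\},$$

where $g$ is Lipschitz on $[-w,w]$, negative inside and zero at the ends. The graph of $g$ is its *wall*, and $(-w,w)\times\{0\}$ is its *mouth*. Put $U=\{(x,y):|x|<w,\ y>g(x)\}$. On $U$, the distance to $H\setminus T$ is attained on the wall and increases strictly along vertical lines. Let $L_T(r)$ be the length of the level curve in $U$ at distance $r$. By the coarea formula,

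$$D_T(r):=\mu\big(B(H,r)\setminus B(H\setminus T,r)\big)=\mu(T)+2wr-\int_0^rL_T(t)\,dt.$$

We call $\Psi_T=D_T''=-L_T'$ the *profile* of the notch.

Suppose that $S$ is obtained from a convex polygon $P$ by removing pairwise disjoint subsets $T_1,\dots,T_k$, each congruent to a notch and with its mouth on a side of $P$. The corresponding regions $U_j$ are disjoint and the walls lie in $S$. On $U_j$, the distance to $S$ is the distance to the $j$th wall. Outside these regions it is the distance to $P$. So $V_S=V_P-\sum_jD_{T_j}$, and Steiner's formula gives

$$V_S''=2\pi-\sum_j\Psi_{T_j}.\tag{14}$$

In particular, (1) holds with $\theta_2=\pi-\kappa$ whenever the profiles add up to $2\kappa$ on $[0,R]$. We use two kinds of notches.

**Lemma 3.** *Let $T$ be a triangular notch of half-width $w$, with angles $\beta_1,\beta_2\le\pi/4$ at the ends of its mouth. Then $\Psi_T(r)=\psi(\gamma(r))$, where $\gamma$ is Lipschitz and non-increasing, $\gamma\le(\beta_1+\beta_2)/2$ and $r\sin\gamma(r)\le w$.*

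*Proof.* The apex is reentrant, so it is never a nearest point. The level curve at distance $r$ thus consists of a descending and an ascending branch, which meet at one vertex. Each branch is a circular arc about an end of the mouth, possibly continued by a segment. Let $2\gamma(r)$ be the angle between the two normals at the vertex. It equals the sum of the angles of the two circular arcs.

As $r$ grows, the parallel displacement lengthens the curve at rate $2\gamma$. The velocity of the vertex has scalar product $1$ with both unit normals, so it shortens each branch at rate $\tan\gamma$. Hence $L_T'=-\psi(\gamma)$.

Consider the two nearest points of the vertex. If neither is an end of the mouth, then $2\gamma=\beta_1+\beta_2$. If exactly one is, then $r(1-\cos2\gamma)$ equals the distance from that end to the line through the opposite side. If both are, then $r\sin\gamma=w$. In each case $\gamma$ is smooth and non-increasing. It is also continuous, and constant near zero, which gives the first two properties. Finally, the two nearest points are $2r\sin\gamma$ apart, and the triangle has diameter $2w$. □

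The next lemma prescribes the angle at a symmetric corner, as Cholaquidis (2026) does for small radii. A one-sided condition on the derivative makes the construction valid up to the given radius $R$.

**Lemma 4.** *Let $\Psi:[0,R]\to(0,\psi(\pi/4)]$ be Lipschitz, with $r\Psi'(r)\ge-3\Psi(r)$ almost everywhere. Put*

$$\gamma=\psi^{-1}(\Psi),\qquad a(s)=s\sin\gamma(s),\qquad b(s)=-\int_s^R\tan\gamma(t)\,a'(t)\,dt.$$

*Then $a$ is non-decreasing, and the curves $(\pm a(s),b(s))$ form the wall of a notch $T$ of half-width $w=a(R)$. Its profile is $\Psi$ on $[0,R]$ and $\psi(\arcsin(w/r))$ for $r\ge R$.*

*Proof.* By (3), $2s\gamma'\tan^2\gamma=s\Psi'\ge-2\tan^3\gamma$. Hence $a'=\sin\gamma+s\gamma'\cos\gamma\ge0$, and $b$ is non-decreasing too. For $s>R$ set $a(s)=w$, $b(s)=0$ and $\gamma(s)=\arcsin(w/s)$.

Let $p(s)=(a(s),b(s))$ and $o(s)=(0,b(s)+s\cos\gamma(s))$. Then $\|o(s)-p(s)\|=s$ and $o'(s)=(0,1/\cos\gamma(s))$. For fixed $t$,

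$$\frac d{ds}\Big(\|o(s)-p(t)\|^2-s^2\Big)=\frac{2(b(s)-b(t))}{\cos\gamma(s)}.$$

The bracket is therefore smallest at $s=t$, where it vanishes. So $\|o(s)-p(t)\|\ge s$ for all $s$ and $t$. By symmetry, $p(s)$ is a nearest point of the whole wall to $o(s)$.

It follows that, for $s\ge r$, the point $p(s)+r(-\sin\gamma(s),\cos\gamma(s))$ of the segment $[p(s),o(s)]$ is at distance $r$ from the wall. Its abscissa $(1-r/s)a(s)$ increases from $0$ to $w$ as $s$ runs over $[r,\infty)$. It thus traces the right half of the level curve, with speed $\tan\gamma+(s-r)\gamma'$. Since $(s-r)\gamma(s)\to w$,

$$L_T(r)=2\int_r^\infty\big[\tan\gamma-\gamma+((s-r)\gamma)'\big]\,ds=2w+\int_r^\infty\psi(\gamma(s))\,ds.$$

Differentiating gives the profile. □

For both kinds of notches, $0\le\Psi_T(r)\le2w^3/r^3$ by (3). Also $D_T(0)=\mu(T)$, and $0\le D_T(r)\le2w(r-\sqrt{r^2-w^2})\to0$ as $r\to\infty$. Integrating twice, we obtain

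$$\mu(T)=\int_0^\infty r\Psi_T(r)\,dr,\qquad\int_R^\infty r\Psi_T(r)\,dr\le\frac{2w^3}R.\tag{15}$$

Finally, let $\kappa\le\kappa_0$ and let $\Phi:[0,R]\to[0,\kappa]$ be Lipschitz and non-increasing. Lemma 4 applies to $2\kappa-\Phi$ and gives a notch of half-width at most $1/20$, with slopes at most $\tan(1/20)$. We call it the *compensating notch* for $\Phi$.

### 4.2 The lower bounds for the entropy and for the set

*Proof of Theorem 3(a).* Let $M\ge8$ be an integer and $w=1/(8M)$. Divide the left half of the top side of $[0,1]^2$ into $M$ pairs of intervals of length $2w$. Let $T$ be the isosceles notch of half-width $w$ and base angle $\psi^{-1}(\kappa/M)$. By (3), its area $v$ lies between two absolute multiples of $\kappa^{1/3}M^{-7/3}$.

For $\sigma\in\{0,1\}^M$, cut a copy of $T$ under the first or the second interval of the $j$th pair, according to $\sigma_j$. Under the right half of the top side, cut the compensating notch for $M\Psi_T$, which exists by Lemma 3. By (14), the resulting set $S_\sigma$ belongs to $\mathcal F_\kappa$. Moreover,

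$$d_\mu(S_\sigma,S_{\sigma'})=2v\,\#\{j:\sigma_j\ne\sigma'_j\}.$$

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), at least $2^{M/8}$ of these sets are at mutual distances at least $Mv/4$. Taking $M$ to be a small multiple of $\kappa^{1/4}\varepsilon^{-3/4}$ gives the entropy bound.

All the $S_\sigma$ have the same area, which is at least $1/2$. If $\sigma$ and $\sigma'$ differ in one coordinate, the laws of the two samples are therefore within $2nv$ in total variation. Take the least $M$ for which $2nv\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives

$$\mathcal R_n^{\rm set}(\mathcal F_\kappa)\ge Mv/4\ge c\,\kappa^{1/7}n^{-4/7}.\qquad\square$$

### 4.3 The lower bound for the area

Here the polynomial assumption creates an obstacle. By (15), the total area of the notches is almost determined by the sum of their profiles, and that sum is fixed. If we hid some area in many small notches, the compensating notch would shrink by nearly the same amount, and the sample would reveal the change.

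We therefore keep the compensating notch fixed, and exchange profile between two other structures. One is a fine sawtooth of mean zero, which uses up profile but hardly changes the area. The other is a sparse family of deeper notches, which do remove area. Both are made undetectable by randomization.

*Proof of Theorem 3(b).* We keep $\kappa$ and $R$ fixed and let $n\to\infty$. The symbols $O$ and $o$ may depend on them, but in this proof $C$ is absolute. Let $\delta\in(0,1)$ be a small absolute constant, chosen in Step 3, and let $\eta=24^{-2}$. Put

$$\rho=\delta\kappa^{-6/13}n^{-5/13},\qquad M=\lceil\kappa^{1/13}n^{3/13}\rceil,\qquad J=\lceil n^{1/3}\rceil,\qquad h=\frac1{8J},$$

and define $\tau$ and $\omega$ by

$$h^2\tau=\eta\kappa\rho^2,\qquad h\omega=\kappa^{1/2}\rho^{3/2}.$$

Then $\tau$ has order $n^{-4/39}$ and $\omega$ has order $n^{-19/78}$, so $\omega=o(\tau)$. Until the last step we observe a Poisson process of intensity $\lambda=4n$ on $S$.

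*Step 1: two random sets.* Let $f_0$ equal $1$ on $[1/4,1]$. On $[0,1/4]$, let it interpolate $1-(1/4-x)^2$ linearly between the multiples of $h$. The region under $f_0$ in the unit square is a convex polygon $P$.

For $1\le j\le J$, the $j$th *cell* is the triangle spanned by the vertices of $P$ above $(2j-2)h$, $(2j-1)h$ and $2jh$. It is the image of

$$E=\{(x,y):0\le y\le1-|x|\}$$

under an affine map composed of the scaling $(x,y)\mapsto(hx,h^2y)$, a vertical shear and a translation.

Let $\zeta$ be the 1-periodic function with $\zeta(t)=4|t|-1$ for $|t|\le1/2$. It has mean zero. For $\xi\in[0.4,0.6]\times[-0.1,0.1]$ and $u\in[0,1]$, define

$$E^0_\xi=E\cap\{y\le\xi_1+\xi_2x\},\qquad E^1_{\xi,u}=E\cap\{y\le\xi_1+\xi_2x+\tau\zeta(x/\omega+u)\}.$$

Complete periods of $\zeta$ integrate to zero, and the sides of $E$ truncate the teeth only over two intervals of length $O(\tau)$. Hence, uniformly in $\xi$ and $u$,

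$$\mu(E^1_{\xi,u})-\mu(E^0_\xi)=O(\tau\omega+\tau^2)=O(\tau^2).\tag{16}$$

Fix a Lipschitz probability density $\varphi$ on $\mathbb R^2$ supported in the above rectangle. Under hypothesis $i\in\{0,1\}$ the cells are treated independently. With probability $1/2$ a cell is left intact. Otherwise it is replaced by the image of $E^i$, where $\xi$ has density $\varphi$ and $u$ is uniform and independent of $\xi$.

Under hypothesis 0 the result is a convex polygon. Under hypothesis 1 it is a convex polygon with triangular notches. To see this, consider in a modified cell the concave function $e(x)=\min(1-|x|,\xi_1+\xi_2x+\tau)$. The upper boundary of $E^1_{\xi,u}$ is the minimum of $e$ and the sawtooth. Between two consecutive peaks, the set where the sawtooth lies below $e$ is either empty or an interval around the valley. Replace $e$ on each such interval by its chord. This preserves concavity, and between each chord and the sawtooth there is a triangle.

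In the original coordinates there are at most $1/(h\omega)$ such triangles. Each has half-width at most $h\omega$. The slopes of its two sides differ by $8h\tau/\omega=8\eta h\omega/\rho$, which bounds the sum of its base angles. Let $\Phi$ be the sum of their profiles, with $\Phi=0$ under hypothesis 0. By Lemma 3 and (3), $\Phi$ is Lipschitz and non-increasing, and

$$\Phi(r)\le2\kappa\min\{4\eta,\rho/r\}^3\le\tfrac16K(r),\qquad\text{where }K(r)=\kappa\min\{1,\rho/r\}^{5/2}.\tag{17}$$

The function $\Psi=(K-\Phi)/M$ satisfies $r\Psi'\ge-\frac52K/M\ge-3\Psi$. Lemma 4 gives a notch $T$ with this profile. With $\beta=(\kappa/M)^{1/3}$, its angle function satisfies

$$\gamma(s)\le2\beta\min\{1,\rho/s\}^{5/6},\qquad0\le s\le R.\tag{18}$$

Its half-width is thus $w=O(\beta\rho^{5/6})=O(n^{-31/78})=o(1/M)$.

Divide $[1/4,3/4]\times\{1\}$ into $M$ equal blocks. Under each block cut a copy of $T$, centred at an independent uniform point of the middle half of the block. We call these the *sparse notches*. Finally, cut the compensating notch for $K$, centred at $(7/8,1)$. It is not random, and it is the same under both hypotheses.

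On $[0,R]$ the profiles add up to $\Phi+(K-\Phi)+(2\kappa-K)=2\kappa$. For large $n$ the upper boundary is a 1-Lipschitz graph above height $1/2$. By (14), the resulting set $S$ always belongs to $\mathcal F_\kappa$. Let $S^\circ$ denote $S$ with the sparse notches filled in.

*Step 2: the areas differ.* By (16), the mean of $\mu(S^\circ)$ differs between the two hypotheses by $O(Jh^3\tau^2)=o(\rho^2)$. Under either hypothesis its standard deviation is at most $J^{1/2}h^3=O(n^{-5/6})=o(\rho^2)$. By (15), and since $Mw^3=O(\rho^{5/2})$,

$$M\mu(T)=\int_0^Rr\,(K(r)-\Phi(r))\,dr+O(\rho^{5/2}).\tag{19}$$

So there are numbers $\alpha_n$, common to both hypotheses, such that

$$\mu(S)=\alpha_n+\int_0^Rr\Phi(r)\,dr+o_{\mathbb P}(\rho^2).$$

Under hypothesis 0 the integral vanishes. Under hypothesis 1, by (15), it equals the total area of the triangular notches up to $O(\rho^3)$.

In a modified cell, the teeth over $|x|\le1/4$ are not truncated. They give at least $1/(4\omega)$ triangles, each of area $h^3\tau\omega$ in the original coordinates. With probability tending to one, at least $J/3$ cells are modified, and the total area is then at least $h^2\tau/96$. Put $\Gamma=\eta\kappa\rho^2/100$. With probability tending to one,

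$$\mu(S)\le\alpha_n+\Gamma/6\ \text{ under hypothesis 0},\qquad\mu(S)\ge\alpha_n+\Gamma\ \text{ under hypothesis 1}.\tag{20}$$

*Step 3: the sparse notches are hard to detect.* Let $\mathbb Q_i$ and $\mathbb Q_i^\circ$ be the marginal laws, under hypothesis $i$, of the Poisson processes on $S$ and on $S^\circ$. Condition on the cells, which fixes $S^\circ$ and the shape of $T$.

Removing a set $A$ multiplies the Poisson likelihood by $e^{\lambda\mu(A)}\mathbb I\{\text{no point in }A\}$. The product of two such factors has expectation $e^{\lambda\mu(A\cap A')}$. The likelihood ratio, averaged over the positions of the sparse notches, therefore has second moment

$$\big(\mathbb E\,e^{\lambda\mu(T'\cap T'')}\big)^M,\tag{21}$$

where $T'$ and $T''$ are two independent placements of $T$ in one block.

Since $\int_0^\infty rK(r)\,dr=\frac52\kappa\rho^2$, (19) gives $\lambda\mu(T)\le12n\kappa\rho^2/M\le12$ for large $n$. The horizontal section of $T$ at height $b(s)$ has length $2a(s)$, and the centre of each copy has density $4M$. Hence

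$$\mathbb E\,\mu(T'\cap T'')\le16M\int_0^Ra^2\tan\gamma\;a'\,ds\le CM\rho^3\beta^4\sum_{k\ge0}2^{k/2}\,2^{-5k/6}\le CM\rho^3\beta^4.$$

For the middle inequality, split the integral at the points $2^k\rho$. On each piece bound $\tan\gamma$ by (18), and integrate the non-negative function $a^2a'$ using $a(s)\le2\beta\rho(s/\rho)^{1/6}$.

As $e^t\le1+Ct$ on $[0,12]$, the quantity (21) is at most $\exp(CnM^2\rho^3\beta^4)\le\exp(C\delta^3)$. Fix $\delta$ small enough. The Cauchy–Schwarz inequality, followed by averaging over the cells, then gives

$$\mathrm{TV}(\mathbb Q_i,\mathbb Q_i^\circ)\le1/8,\qquad i=0,1.\tag{22}$$

*Step 4: the sawtooth is undetectable.* The laws $\mathbb Q_0^\circ$ and $\mathbb Q_1^\circ$ are products over the $J$ cells and the rest of the set, and they agree on the rest. Map a cell to $E$, where the intensity becomes $\lambda'=\lambda h^3\le1$. Let $Z_j=(x_j,y_j)$ be the points of a Poisson process of this intensity on all of $E$. With respect to it, the law in the cell under hypothesis $i$ has density

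$$\Lambda_i=\frac12+\frac12\,\mathbb E_{\xi,u}\Big[e^{\lambda'\mu(E\setminus E^i)}\,\mathbb I\{Z_j\in E^i\text{ for all }j\}\Big].$$

Put

$$G(t,\xi_2)=\int_t^\infty\varphi(\xi)\,e^{\lambda'\mu(E\setminus E^0_\xi)}\,d\xi_1.$$

Its derivative in $t$ is bounded and Lipschitz, uniformly in $\xi_2$ and $n$. Write $t_j=y_j-\xi_2x_j$. By (16),

$$\Lambda_1-\Lambda_0=\frac12\int_{-0.1}^{0.1}\int_0^1\Big[G\big(\max_j\{t_j-\tau\zeta(x_j/\omega+u)\},\xi_2\big)-G\big(\max_jt_j,\xi_2\big)\Big]\,du\,d\xi_2+O(\tau^2),$$

where the integral is zero if there are no points.

The inner integral is always $O(\tau)$. If the $t_j$ are pairwise more than $2\tau$ apart, one index attains both maxima for every $u$. In that case Taylor's formula and $\int_0^1\zeta=0$ show that the inner integral is $O(\tau^2)$.

For a given pair $j\ne l$, the set of $\xi_2\in[-0.1,0.1]$ with $|t_j-t_l|\le2\tau$ has length at most $4\tau/|x_j-x_l|$. It is empty unless $\|Z_j-Z_l\|\le2\tau+2|x_j-x_l|$. So its length is at most $C\min\{1,\tau/\|Z_j-Z_l\|\}$, and

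$$|\Lambda_1-\Lambda_0|\le O(\tau^2)+O(\tau)\sum_{j<l}\min\Big\{1,\frac\tau{\|Z_j-Z_l\|}\Big\}.$$

Given the number of points, they are independent and uniform on $E$, so each term of the sum has second moment $O(\tau^2\log(1/\tau))$. The number of points has bounded fourth moment, and $\Lambda_0\ge1/2$. The $\chi^2$-divergence in one cell is therefore $O(\tau^4\log(1/\tau))$. Since $J\tau^4\log(1/\tau)=O(n^{-1/13}\log n)\to0$, we conclude that $\mathrm{TV}(\mathbb Q_0^\circ,\mathbb Q_1^\circ)\to0$.

*Step 5: conclusion.* By Step 4 and (22), $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/2$ for large $n$. So the two error probabilities of any test between the hypotheses add up to at least $1/2$.

Let $\hat\mu$ be an estimator based on $n$ points, with maximal risk $\mathcal R$ over $\mathcal F_\kappa$. Since $\lambda\mu(S)\ge2n$, the Poisson process has at least $n$ points with probability tending to one. In that case choose $n$ of them at random; given $S$, they are independent and uniform. Decide for hypothesis 1 when $\hat\mu>\alpha_n+\Gamma/2$.

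By (20) and Markov's inequality, the error probabilities of this test add up to at most $5\mathcal R/\Gamma+o(1)$. Hence, for large $n$,

$$\mathcal R\ge\frac{\Gamma}{11}=\frac{\eta\delta^2}{1100}\,\kappa^{1/13}n^{-10/13}.\qquad\square$$

## 5 Discussion

Cuevas and Pateiro-López (2018) point out that the leading coefficient of the polynomial can sometimes be taken as known. Our results show what this is worth in the plane. If $S\in\mathcal P$ is connected and $\theta_2=\pi$, its defect vanishes. Theorem 2 with a fixed radius then gives the rates $n^{-2/3}$ and $n^{-5/6}$ of the convex case. On the other hand, knowing that $\theta_2=\pi-\kappa$ for a given $\kappa\in(0,\kappa_0]$ does not improve the exponents in (2). Nor does any increase of $R$, as long as $R$ stays finite.

The upper bounds survive some misspecification of the model. Suppose only that $V_S(r)+br^2$ is convex on $[0,R)$, for a fixed $b\ge0$. The proof of Theorem 1 then works with $-b$ in place of $\theta_2$, and (10) follows from convexity. So Theorem 2 extends to this larger class, with $\pi N(S)+b$ as the defect and with constants depending also on $b$. As far as the three orders in (2) are concerned, exact polynomiality carries no more information than a lower bound on $V_S''$.

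Our results are restricted to the plane and to uniform sampling, and we have not considered the boundary length. The optimal rates are attained by hull estimators, and we make no claim about the exact risk of the minimum distance method. Radii of orders $n^{-2/7}$ and $n^{-5/13}$ give (2) without any knowledge of $R$, $m$ or the defect. The sharper bounds of Corollary 1 use a known bound on the defect, and we leave open whether a data-driven radius can match them.
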